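# On the exact advantage of deep Gaussian processes in learning typical compositional functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a deep Gaussian process gains over the best Gaussian process when the target function is drawn from the deep prior itself. In a continuous regression model, we find the exponents of both Bayes risks for every network of Matérn processes of non-integer smoothness. The first is governed by a weighted minimum cut, the second by a weighted count of the inputs reaching each unit. On sparse networks, every Gaussian process can suffer the full curse of dimensionality on typical draws. For differentiable networks we also identify the leading constant, which is that of the model linearized at the truth. For fully connected differentiable networks wider than the input, the two rates agree and the ratio of the risks tends to an explicit constant that is exponential in the depth.

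## 1 Introduction

Deep Gaussian processes [8] compose several Gaussian processes (GPs). Their posteriors are far harder to compute than that of a single GP, so it is important to know what statistical benefit this effort buys.

Giordano, Ray and Schmidt-Hieber [13] gave a first rigorous answer. Over Lipschitz generalized additive models in dimension $d$, no GP posterior contracts uniformly faster than $n^{-(2+d)/(4+4d)}$, whereas a suitable deep GP nearly attains $n^{-1/3}$ [11]. They asked whether all GPs suffer from a curse of dimensionality and, more broadly, which structures deep and shallow GPs can exploit.

That comparison concerns the worst case, and its hard functions are small bumps that change with $n$. A Bayesian who adopts a deep GP expects the truth to resemble a draw from it. On such functions the deep posterior mean is the optimal estimator, and the relevant question is by how much it beats the best GP. We answer this question for Matérn processes composed along an arbitrary directed acyclic graph.

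We first compute the exponents of both learning curves. A binary tree of bivariate $\beta$-smooth processes, $\beta>1$, is learned at the bivariate rate $n^{-\beta/(2\beta+2)}$. With probability tending to one over the draw, no GP improves on the $d$-variate rate $n^{-\beta/(2\beta+d)}$. By contrast, a fully connected network with the same kernel in every layer gains no power of $n$, whatever its depth and widths. We then compute the leading constants. For wide fully connected networks they show that a GP needs more data by a factor that grows exponentially with the depth.

The frequentist theory of deep GPs provides upper bounds over compositional classes [11, 6, 1], modelled on the rates for neural networks in [25]. Further lower bounds for particular kernels are given in [1, 12]. Average-case learning curves are classical for a single GP [23, 24, 26]. For random deep neural networks, Jeon and Van Roy [17] prove information-theoretic upper bounds layer by layer, an idea that we also use. Cui, Krzakala and Zdeborová [7] predict by the replica method that kernel regression is Bayes optimal when dimension, width and sample size are proportional. The moments of deep GPs are studied in [18], their infinite-width limit in [22], and their construction on general graphs in [21]. To our knowledge, the order of the Bayes risk of a deep GP was not previously known.

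Our proofs use two known descriptions of the prior: the Markov recursion for its increments [9], and the representation of its Jacobian as a product of Gaussian matrices [10]. The role of the dimension of a hidden layer's range is familiar from [2, 3]. The main new tools are a representation of the covariance through subordinators run backwards along the graph, and a linearization of the network at the level of mutual information.

## 2 Main results

### 2.1 Problem setup and learning curves

As in [13], we observe the Gaussian white noise model

$$dY_x=f_0(x)\,dx+n^{-1/2}dW_x,\qquad x\in[0,1]^d. \tag{1}$$

We let $n$ range over the positive reals.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2=L^2[0,1]^d$, $|\cdot|$ for the Euclidean norm, and $\|Z\|_r=(E|Z|^r)^{1/r}$. Fourier transforms are $\hat\phi(\omega)=\int e^{-i\omega\cdot z}\phi(z)dz$. Kernels are identified with integral operators on $L^2$. Constants $c,C>0$ may depend on the prior.

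A *network* is a directed acyclic graph with $N$ vertices. The vertices without parents are the inputs $1,\dots,d$, and the others are called units. One unit $o$, the output, can be reached from every other vertex. Each unit $v$ carries an independent centred stationary GP $g_v$ on $\mathbb R^{\mathrm{pa}(v)}$, where $\mathrm{pa}(v)$ is the set of its parents. Its covariance is

$$k_v(z)=\int_0^\infty e^{-t|z|^2}\nu_v(dt),\qquad \nu_v(dt)=b_v\,e^{-\lambda_v/t}\,t^{-1-\beta_v}dt,\qquad b_v,\lambda_v>0. \tag{2}$$

This is the Matérn kernel of smoothness $\beta_v$, with arbitrary variance and length scale. We assume throughout that $\beta_v\in(0,\infty)\setminus\mathbb N$, which includes the usual half-integers. Set

$$F_i(x)=x_i\quad(i\le d),\qquad H_v=(F_u)_{u\in\mathrm{pa}(v)},\qquad F_v=g_v\circ H_v .$$

The deep GP prior $\Pi$ is the law of $F_o$. The *fully connected* network is the special case $g_q\circ\dots\circ g_0$. Here $g_j:\mathbb R^{d_j}\to\mathbb R^{d_{j+1}}$ has i.i.d. coordinates with parameters $(\beta_j,b_j,\lambda_j)$, and $d_0=d$, $d_{q+1}=1$.

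**Definition 1.** Let $f_0\sim\Pi$ and let $Y$ follow (1). The learning curves of the deep GP and of the best GP are

$$R_n=E\big\|E^\Pi[f|Y]-f_0\big\|^2,\qquad R_n^{\rm GP}=\inf_{\Pi'}E\big\|E^{\Pi'}[f|Y]-f_0\big\|^2,$$

where the infimum is over all Gaussian priors $\Pi'$ on $L^2$.

Thus $R_n$ is the smallest average risk of any estimator. GP posterior means are affine in $Y$, and the best affine estimator is the posterior mean of the centred GP with the same covariance $K$ as $\Pi$. Hence

$$R_n^{\rm GP}=\mathcal L_n(K),\qquad\text{where}\quad \mathcal L_n(K):=\operatorname{tr}\big[K(I+nK)^{-1}\big]. \tag{3}$$

### 2.2 Learning curves for arbitrary networks

Let $\alpha_v=\beta_v\wedge1$. For an ancestor $u$ of $v$, let $\alpha(u,v)$ be the minimum, over directed paths from $u$ to $v$, of the product of the $\alpha$'s at the interior vertices. Following [25], the effective smoothness is $\beta_v^*=\beta_v\,\alpha(v,o)\,\alpha_o$ for $v\ne o$, and $\beta_o^*=\beta_o$.

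Given nonnegative vertex weights $\mathbf t=(t_u)$, put $\ell_i(\mathbf t)=t_i$ for inputs and $\ell_u(\mathbf t)=t_u+\alpha_u\min_{u'\in\mathrm{pa}(u)}\ell_{u'}(\mathbf t)$ for units. We attach two dimensions to each unit:

$$D_v=\min\Big\{\sum_ut_u:\ \ell_u(\mathbf t)\ge1\text{ for all }u\in\mathrm{pa}(v)\Big\},\qquad \bar D_v=\sum_{i}\frac1{\alpha(i,v)}. \tag{4}$$

The second sum runs over the inputs that are ancestors of $v$. Note that $D_v\ge1$. Finally, let

$$\kappa=\max_v D_v/\beta_v^*,\qquad \bar\kappa=\max_v\bar D_v/\beta_v .$$

If all $\beta_v>1$, then $\bar D_v$ counts the inputs on which $v$ depends. The constraint in (4) then says that every path from an input to $\mathrm{pa}(v)$ has weight at least one. By Menger's theorem, $D_v$ is the smallest number of vertices meeting all these paths, and also the largest number of such paths that are vertex-disjoint.

**Theorem 1.** *For every network and all large $n$,*

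$$c\,(n\log^Nn)^{-\frac2{2+\kappa}}\le R_n\le C\,n^{-\frac2{2+\kappa}}.$$

*If all $\beta_v>1$, the logarithm can be omitted.*

A posterior draw has mean squared error $2R_n$. For typical $f_0$, the deep posterior therefore contracts at rate $M_nn^{-1/(2+\kappa)}$ for any $M_n\to\infty$.

**Theorem 2.** *For every network and all large $n$,*

$$c\,n^{-\frac2{2+\bar\kappa}}\le R_n^{\rm GP}\le C\,n^{-\frac2{2+\bar\kappa}}\log^Nn .$$

*Moreover, for any sequence $\Pi_n$ of Gaussian priors on $L^2$ and any $r_n=o(n^{-1/(2+\bar\kappa)})$,*

$$\int E_{f_0}\Pi_n\big(f:\|f-f_0\|\le r_n\,\big|\,Y\big)\,d\Pi(f_0)\to0. \tag{5}$$

By (5), the lower bound for GPs is not caused by rare draws. Some examples follow.

| Network | $\kappa$ | $\bar\kappa$ |
|---|---|---|
| $h(G(g_1(x_1),\dots,g_d(x_d)))$, with $h,g_i$ of smoothness $\beta>1$ and $G$ of smoothness at least $d\beta$ | $1/\beta$ | $d/\beta$ |
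| Binary tree with $d$ leaves, common smoothness $\beta>1$ | $2/\beta$ | $d/\beta$ |
| Fully connected, common smoothness $\beta>1$ | $d/\beta$ | $d/\beta$ |
| Fully connected, common smoothness $\beta<1$ | $d/\beta^{q+1}$ | $d/\beta^{q+1}$ |

The first row is a generalized additive model with the sum replaced by a smooth random function. It exhibits, for every GP and on typical draws, the curse of dimensionality asked about in [13].

For a general fully connected network, the optimal weights in (4) are constant on one layer and zero elsewhere. With $\bar\alpha=\alpha_0\cdots\alpha_q$, this gives

$$\kappa=\max_j\frac{\min_{i\le j}d_i\,\alpha_0\cdots\alpha_{i-1}}{\bar\alpha\,(\beta_j\vee1)},\qquad\bar\kappa=\max_j\frac d{\bar\alpha\,(\beta_j\vee1)} .$$

Let $j_*$ be the first layer minimizing $\beta_j\vee1$. All earlier layers have $\alpha_j=1$. Hence *depth gains a power of $n$ if and only if one of the widths $d_1,\dots,d_{j_*}$ is smaller than $d$.*

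### 2.3 Sharp constants for differentiable networks

Suppose that all $\beta_v>1$, so that the $g_v$ have $C^1$ paths. Let $a_v(x)$ be the derivative of $F_o(x)$ with respect to the value of unit $v$, with $a_o=1$. The linearization of the network at $g=(g_v)$ is

$$L_g\phi=\sum_va_v\cdot(\phi_v\circ H_v).$$

Applied to an independent copy of $g$, it yields a conditionally Gaussian process with covariance

$$K_g(x,y)=\sum_va_v(x)a_v(y)\,k_v\big(H_v(x)-H_v(y)\big).$$

This is the analogue of the tangent kernel of a neural network [16], which also underlies the Laplace approximation [19].

**Theorem 3.** *For every network with all $\beta_v>1$, we have $R_n=(1+o(1))\,E\,\mathcal L_n(K_g)$.*

The Bayes risk is thus asymptotically the posterior variance of the model linearized at the truth, although the hidden units are not identifiable.

For wide fully connected networks this can be evaluated explicitly. Let $\beta=\min_j\beta_j$ and $\gamma_j^2=2\int t\,\nu_j(dt)$. Let $M_j\in\mathbb R^{d_{j+1}\times d_j}$ be independent matrices with i.i.d. $N(0,\gamma_j^2)$ entries. Put

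$$J_j=M_{j-1}\cdots M_0,\qquad \Sigma_j=J_j^\top J_j,\qquad a_j=M_q\cdots M_{j+1},$$

where empty products are identities. With $c_{m,\beta}=4^\beta(4\pi)^{m/2}\Gamma(\beta+m/2)$, define on $\mathbb R^d$

$$S_j(\omega)=\frac{c_{d,\beta}\,b_j\,|a_j|^2}{\sqrt{\det\Sigma_j}\;(\omega^\top\Sigma_j^{-1}\omega)^{\beta+d/2}},\qquad S=\sum_{j:\beta_j=\beta}S_j,\qquad\Phi(S)=\frac1{(2\pi)^d}\int\frac{S}{1+S}\,d\omega .$$

**Theorem 4.** *For a fully connected network with $\beta>1$ and $d_1,\dots,d_q>d$,*

$$n^{\frac{2\beta}{2\beta+d}}R_n\to E\,\Phi(S),\qquad n^{\frac{2\beta}{2\beta+d}}R_n^{\rm GP}\to\Phi(ES).$$

Here $S$ is the local spectrum of the draw, and $\Phi(S)$ is the risk of the Wiener filter. The deep posterior performs as if it knew the local spectrum at every point, while a GP must use its average. The advantage of depth is exactly the gap in Jensen's inequality.

To quantify this gap, let $\theta=d/(2\beta+d)$ and $m_w(r)=E\chi_w^r=2^{r/2}\Gamma(\frac{w+r}2)/\Gamma(\frac w2)$, and set

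$$\Lambda_w=\frac{m_w(2\beta)^\theta}{\prod_{i=0}^{d-1}m_{w-i}(1-\theta)},\qquad\Lambda_w'=\frac{w^\theta}{m_w(2\theta)} .$$

**Corollary 5.** *In Theorem 4, let $d_1=\dots=d_q=w$. Then $1<\Lambda_w'\le\Lambda_w$ and*

$$\frac{(\Lambda_w')^q}{q+1}\le\lim_{n\to\infty}\frac{R_n^{\rm GP}}{R_n}\le(q+1)\Lambda_w^q .$$

*If $\beta_q<\beta_j$ for all $j<q$, the limit equals $\Lambda_w^q$.*

In the last case the best GP needs asymptotically $\Lambda_w^{q/(1-\theta)}$ times as much data, for all choices of variances and length scales. For $d=2$, $w=3$ and $\beta=3/2$, this is a factor of about $1.9$ per hidden layer. For large $w$, Stirling's formula gives

$$\Lambda_w^{q/(1-\theta)}=\exp\Big\{\frac qw\Big(\frac{d(2\beta+d-2+\theta)}4+O(1/w)\Big)\Big\}.$$

The gain is thus governed by the ratio of depth to width, the parameter that also governs gradient fluctuations in random neural networks [15].

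## 3 Discussion

On its own sample paths, a deep GP gains a power of $n$ through sparsity and bottlenecks. In a wide fully connected network the gain is a constant factor, exponential in the depth. That factor compares mean risks, so it gives substantial weight to regions where the Jacobian is large.

If some hidden widths equal $d$ and none is smaller, a layer can fold the domain, and distant points then share fine structure. Theorem 3 still applies. The proof of Theorem 4 shows that $E\Phi(S)$ remains an upper bound for the deep constant and that the GP constant is still $\Phi(ES)$.

We have not determined the logarithmic factors in Theorems 1 and 2 in general, nor the constants for networks with non-differentiable units. Our results do not cover squared exponential kernels, discrete designs, or GPs whose kernel is selected from the data.

## 4 Proofs

We write $f=F_o$ for the truth and order the vertices so that inputs come first and parents precede children. We first collect some facts about the prior.

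*Increments.* We have $E(g_u(z)-g_u(z'))^2=\Psi_u(|z-z'|^2)$, where

$$\Psi_u(y)=2\int(1-e^{-ty})\nu_u(dt)\asymp(y\wedge1)^{\alpha_u}.$$

Suppose $g_u$ is evaluated at two random points that are independent of $g_u$ and differ by $\Delta_{\mathrm{pa}(u)}$. The two values then differ by

$$\Delta_u=\zeta_u\Psi_u(|\Delta_{\mathrm{pa}(u)}|^2)^{1/2},\qquad\text{so}\qquad|\Delta_u|\asymp|\zeta_u|\Big(1\wedge\max_{u'\in\mathrm{pa}(u)}|\Delta_{u'}|\Big)^{\alpha_u}. \tag{6}$$

Here $\zeta_u$ is standard normal and independent of the preceding variables.

In particular, suppose that the value of unit $v$ at $x$ is changed by an amount $\Delta_v$ depending on $g_v$, the ancestors of $v$ and external randomness. For $\eta\le C$, induction and Jensen's inequality give

$$\|\Delta_v\|_2\le\eta\quad\Longrightarrow\quad\|\Delta_o\|_2\le C\eta^{\beta_v^*/\beta_v}. \tag{7}$$

This also holds conditionally on the variables that determine $\Delta_v$.

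*Derivatives.* If $\beta_u>1$, then $\|\nabla g_u(z)-\nabla g_u(z')\|_r\le C_r|z-z'|^\vartheta$ for some $\vartheta>0$ and all $r$. For fixed $x$, stationarity shows that the vectors $\nabla g_u(H_u(x))$ of such units are independent $N(0,\gamma_u^2I)$, where $\gamma_u^2=\Psi_u'(0)$. We call their coordinates *edge derivatives*. If all descendants of $v$ are differentiable, $a_v(x)$ is the sum over paths from $v$ to $o$ of the products of edge derivatives. It is therefore almost surely nonzero, has all moments, and its law does not depend on $x$.

*Shifts.* With $m=|\mathrm{pa}(v)|$, the spectral density and the reproducing kernel Hilbert space norm of $g_v$ are

$$\hat k_v(\omega)=b_vc_{m,\beta_v}(4\lambda_v+|\omega|^2)^{-\beta_v-m/2},\qquad\|\phi\|_{\mathbb H}^2=(2\pi)^{-m}\int|\hat\phi|^2/\hat k_v .$$

If $Q$ is the shift of a Gaussian measure $P$ by a vector of Cameron–Martin norm $s$, the Cauchy–Schwarz inequality gives

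$$Q(B)\le e^{s^2/2}P(B)^{1/2}. \tag{8}$$

*Information.* Let $X$ be a square integrable random element of $L^2$ and $\mathcal A$ a $\sigma$-field, jointly independent of $W$. Write $\mathcal I_n(X|\mathcal A)$ for the conditional mutual information between $X$ and the observation (1) with signal $X$. Write $\mathrm{mmse}_n(X|\mathcal A)$ for the Bayes risk given this observation and $\mathcal A$. The I-MMSE identity [14, 28] states that

$$\mathcal I_n(X|\mathcal A)=\frac12\int_0^n\mathrm{mmse}_t(X|\mathcal A)\,dt .$$

The integrand is non-increasing. Hence $\mathcal I_n$ is concave in $n$ and, for every $\mathcal A$-measurable $\tilde X$,

$$\tfrac n2\,\mathrm{mmse}_n(X|\mathcal A)\le\mathcal I_n(X|\mathcal A)\le\tfrac n2E\|X-\tilde X\|^2. \tag{9}$$

For independent variables $\xi=(\xi_v)$, the chain rule gives

$$I(\xi;Y)\le\sum_vI\big(\xi_v;Y\,\big|\,(\xi_u)_{u\ne v}\big). \tag{10}$$

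### 4.1 The dimension of the hidden features

**Lemma 6.** *Let $v$ be a unit.*

*(i) For $\delta\le1$, the expected number of cubes of side $\delta$ needed to cover $H_v([0,1]^d)$ is at most $C\delta^{-D_v}$.*

*(ii) Let $X$ be uniform on $[0,1]^d$ and independent of $g$. Let $V(\delta)$ be the volume of $\{y\in[0,1]^d:|H_v(y)-H_v(X)|\le\delta\}$. Then $V(\delta)=O_P(\delta^{D_v}\log^N(1/\delta))$ as $\delta\to0$. If all $\beta_u>1$, then $V(\delta)=O_P(\delta^{D_v})$.*

*Proof.* (i) Take $\mathbf t$ optimal in (4), and divide the axis of each vertex $u$ into intervals of length $\delta^{\ell_u}$. Let $\mathcal B_u$ be the set of product boxes that meet the range of $(F_{u'})_{u'\le u}$. Then $|\mathcal B_d|\le C\delta^{-t_1-\dots-t_d}$.

For a unit $u$ and a box of $\mathcal B_{u-1}$, the parent coordinates lie in a cube of side $r=\delta^{\min_{u'\in\mathrm{pa}(u)}\ell_{u'}}\le1$. The process $g_u$ is independent of $\mathcal B_{u-1}$. By Dudley's bound, its expected oscillation on this cube is at most $Cr^{\alpha_u}$. The box therefore has on average at most $2+Cr^{\alpha_u}\delta^{-\ell_u}\le C\delta^{-t_u}$ extensions in $\mathcal B_u$. Thus $E|\mathcal B_N|\le C\delta^{-D_v}$. Project these boxes onto the coordinates in $\mathrm{pa}(v)$, where $\ell_u\ge1$.

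(ii) Let $X'$ be an independent copy of $X$, and set $\Delta_u=F_u(X')-F_u(X)$. Then $EV(\delta)=P(|\Delta_{\mathrm{pa}(v)}|\le\delta)$. Put $\zeta_i=\Delta_i$ for inputs, and $t_u=-\log(|\zeta_u|\wedge1)$ for all vertices. The $t_u$ are independent and satisfy $P(t_u>t)\le2e^{-t}$.

By (6) and induction, $|\Delta_u|\ge ce^{-\ell_u(\mathbf t)}$. Since $\ell_u$ is homogeneous in $\mathbf t$, the event $|\Delta_{\mathrm{pa}(v)}|\le\delta$ implies

$$\sum_ut_u\ge D_v\min_{u\in\mathrm{pa}(v)}\ell_u(\mathbf t)\ge D_v\log(1/\delta)-C .$$

The tail bound for the Gamma distribution with shape $N$ gives the first claim.

Now let all $\beta_u>1$. Choose $D_v$ disjoint paths from the inputs to $\mathrm{pa}(v)$. The corresponding minor of the Jacobian of $H_v$ is a polynomial in the edge derivatives. It equals $\pm1$ when these are one on the paths and zero elsewhere, so it is almost surely nonzero.

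Fix a realization of $g$ for which this minor is nonzero almost everywhere. By the inverse function theorem, countably many open sets $U\subset[0,1]^d$ cover almost all of the cube and satisfy $\rho_U(B(z,\delta))\le C_U\delta^{D_v}$ for all $z,\delta$. Here $\rho_U$ is the image under $H_v$ of Lebesgue measure on $U$. Let $\rho$ be the image of Lebesgue measure on the whole cube. By the differentiation theorem for Radon measures [20, Theorem 2.12], the ratio $\rho(B(z,\delta))/\rho_U(B(z,\delta))$ has a finite limit for $\rho_U$-almost every $z$. Hence $\limsup_{\delta\to0}\delta^{-D_v}V(\delta)<\infty$ almost surely. ∎

### 4.2 The information carried by one unit and proof of Theorem 1

For a cutoff $\mu\in[1,\infty]$, write $g_v=g_v^{\rm lo}+g_v^{\rm hi}$. The two summands are independent GPs, obtained by restricting $\nu_v$ in (2) to $t\le\mu^2$ and to $t>\mu^2$. We denote by $\dot g$ an independent copy of $g$, split in the same way.

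**Lemma 7.** *Let $p=\lfloor\beta_v\rfloor$ and $\varrho(\delta)=\delta^{\beta_v}(1\wedge\mu\delta)^{p+1-\beta_v}$. Let $\mathcal A$ be generated by $g_v^{\rm hi}$ and $(g_u)_{u\ne v}$. Uniformly in $\mu$ and $0<\delta\le1$,*

$$\mathcal I_n(f|\mathcal A)\le C\big(\delta^{-D_v}+n\varrho(\delta)^{2\beta_v^*/\beta_v}\big).$$

*If all $\beta_u>1$, the same bound holds for $\mathcal I_n\big(a_v\cdot(\dot g_v^{\rm lo}\circ H_v)\,\big|\,g\big)$.*

*Proof.* Since $\varrho(2\delta)\le C\varrho(\delta)$, we may assume $\delta=2^{-L}$ with $L$ an integer. Let $m=|\mathrm{pa}(v)|$. Interpolate $g_v^{\rm lo}$ at a point $z$ by the tensor Lagrange polynomial with nodes $2^{-k}(\lfloor2^kz\rfloor+\{0,\dots,p\}^m)$. The weights are bounded, and polynomials of degree $p$ are reproduced. By the spectral representation, the mean squared error is at most

$$C\int_0^{\mu^2}(1\wedge4^{-k}t)^{p+1}\nu_v(dt)\le C\varrho(2^{-k})^2 .$$

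Let $G_k$ be the set of points of $2^{-k}\mathbb Z^m$ within sup-distance $2(p+1)2^{-k}$ of the range of $H_v$. This set is $\mathcal A$-measurable. It contains the level-$k$ nodes of every point of $G_{k+1}$ and of every point of the range. Introduce the side information

$$Z=\big(g_v^{\rm lo}(z)+\varrho(2^{-k})\xi_{k,z}:\ z\in G_k,\ 0\le k\le L\big),$$

with independent standard normal $\xi_{k,z}$.

Given $\mathcal A$ and the earlier levels, $g_v^{\rm lo}(z)$ has variance at most $C\varrho(2^{-k})^2$ for $z\in G_k$. Each coordinate of $Z$ thus contributes at most $\frac12\log(1+C)$ to the chain rule. By Lemma 6(i),

$$I(g_v^{\rm lo};Z|\mathcal A)\le C\sum_{k\le L}E|G_k|\le C\delta^{-D_v}.$$

Let $\tilde g$ be the interpolant of the noisy values at level $L$. Given $\mathcal A$, its mean squared error at each point of the range of $H_v$ is at most $C\varrho(\delta)^2$. Let $\tilde f$ be the output when $g_v$ is replaced by $\tilde g+g_v^{\rm hi}$. By (9),

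$$\mathcal I_n(f|\mathcal A)\le I(g_v^{\rm lo};Z|\mathcal A)+\mathcal I_n(f|\mathcal A,Z)\le C\delta^{-D_v}+\tfrac n2E\|f-\tilde f\|^2,$$

and (7) gives the first claim. For the second, apply the same construction to $\dot g_v^{\rm lo}$, and use $E\|a_v\|^2<\infty$ in place of (7). ∎

*Proof of Theorem 1.* Let $\varepsilon=n^{-1/(2+\kappa)}$. Apply (10) to $(g_v)$, and Lemma 7 with $\mu=\infty$ and $\delta=\varepsilon^{1/\beta_v^*}$. This gives

$$\mathcal I_n(f)\le C(\varepsilon^{-\kappa}+n\varepsilon^2)\le Cn\varepsilon^2, \tag{11}$$

and (9) yields the upper bound.

For the lower bound, redefine $\varepsilon=(n\log^Nn)^{-1/(2+\kappa)}$, omitting the logarithm if all $\beta_u>1$. Let $v$ attain $\kappa$, and put $\delta=\varepsilon^{1/\beta_v^*}$. Fix a smooth $\phi$ supported in the unit ball with $0\le\phi\le\phi(0)=1$. With $X$ as in Lemma 6, let $f'$ be the output when $g_v$ is replaced by

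$$g_v+\delta^{\beta_v}\phi\big((\cdot-H_v(X))/\delta\big).$$

This perturbation has three properties.

1. Given $X$ and the other units, it is a shift of $g_v$ of bounded $\mathbb H$-norm.
2. By (7), the mean of $\|f-f'\|^2$ given $X$ and the ancestors of $v$ is at most $C\varepsilon^2V(\delta)$. Lemma 6(ii) then gives $n\|f-f'\|^2=O_P(1)$.
3. At the point $X$ we have $\Delta_v=\delta^{\beta_v}$. Applying (6) along a path that attains $\beta_v^*$ shows that $|f(X)-f'(X)|/\varepsilon$ is bounded away from zero in probability.

Let $Y,Y'$ be the observations with signals $f,f'$, and let $\hat f_Y$ denote the posterior mean. Suppose that $R_n=o(\varepsilon^2)$ along a subsequence. Then $\hat f_Y(X)-f(X)=o_P(\varepsilon)$. By property 1 and (8), also $\hat f_{Y'}(X)-f'(X)=o_P(\varepsilon)$.

Given $(X,g)$, the law of $Y$ is a shift of that of $Y'$ of Cameron–Martin norm $\sqrt n\|f-f'\|$. Property 2 and (8) therefore give $\hat f_Y(X)-f'(X)=o_P(\varepsilon)$. Hence $f(X)-f'(X)=o_P(\varepsilon)$, which contradicts property 3. ∎

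### 4.3 The covariance of a deep Gaussian process and proof of Theorem 2

Let $\sigma_u$ be independent compound Poisson processes with Lévy measures $2\nu_u$, so that $Ee^{-y\sigma_u(s)}=e^{-s\Psi_u(y)}$. For $s,z,\eta>0$,

$$P(\sigma_u(s)>z)\le C(1+s)^{\beta_u/\alpha_u}z^{-\beta_u},\qquad P\big(\sigma_u(s)\le\eta s^{1/\alpha_u}\big)\le e^{1-c\min(s,\,\eta^{-\alpha_u})}. \tag{12}$$

The second bound is Markov's inequality for $e^{-y\sigma_u(s)}$ with $y=1/(\eta s^{1/\alpha_u})$. For $\beta_u<1$, the first is Markov's inequality for $1-e^{-\sigma_u(s)/z}$. For $\beta_u>1$, the jumps lie in weak $L^{\beta_u}$, which is normable. A sum of $k$ jumps therefore exceeds $z$ with probability at most $C(k/z)^{\beta_u}$, and we average over the Poisson number $k$.

**Lemma 8.** *Fix a unit $v$ and an independent random variable $T_v\ge0$. In the subgraph formed by $v$ and its ancestors, define backwards*

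$$\tau_u=\sum_{u'\text{ child of }u}T_{u'},\qquad T_u=\sigma_u(\zeta_u^2\tau_u)\quad\text{if $u\neq v$ is a unit},$$

*with independent standard normal $\zeta_u$. Set $\tau_i=0$ for inputs outside this subgraph. Then*

$$E\,e^{-T_v|H_v(x)-H_v(y)|^2}=E\,e^{-\sum_{i=1}^d\tau_i(x_i-y_i)^2}.$$

*Proof.* Let $\Delta_u=F_u(x)-F_u(y)$. Conditionally on the units preceding $u$, (6) gives for every $\tau\ge0$

$$Ee^{-\tau\Delta_u^2}=Ee^{-\tau\zeta_u^2\Psi_u(|\Delta_{\mathrm{pa}(u)}|^2)}=E\exp\Big(-\sigma_u(\zeta_u^2\tau)\sum_{u'\in\mathrm{pa}(u)}\Delta_{u'}^2\Big).$$

Use this identity to eliminate the units in reverse order. When $u$ is reached, the coefficient of $\Delta_u^2$ is $\tau_u$, and all coefficients are independent of the remaining increments. ∎

Taking $v=o$ and $T_o\sim\nu_o/k_o(0)$, we obtain

$$K(x,y)=k_o(0)\,E\,e^{-\sum_i\tau_i(x_i-y_i)^2}. \tag{13}$$

**Lemma 9.** *In (13), $E\prod_i(1+\tau_i)^r\le C(1-r\bar\kappa)^{-N}$ for $0\le r<1/\bar\kappa$.*

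*Proof.* Call $\prod_{i=1}^d(1+T_{v_i})^{r_i}$ *admissible* if each $v_i$ is a descendant of $i$ and $0\le r_i\le r/\alpha(i,v_i)$. The product in the lemma is at most a constant times a finite sum of admissible products.

In an admissible product, let $u$ be the earliest of the $v_i$. Its total exponent satisfies $\rho\le r\bar D_u\le r\bar\kappa\beta_u$. If $u\ne o$, integrating the first bound in (12) gives

$$E\big[(1+T_u)^\rho\,\big|\,(T_{u'})_{u'>u}\big]\le\frac{C(1+\tau_u)^{\rho/\alpha_u}}{1-r\bar\kappa}\le\frac C{1-r\bar\kappa}\sum_{u'\text{ child of }u}(1+T_{u'})^{\rho/\alpha_u}.$$

The resulting products are admissible, because $\alpha(i,u')\le\alpha(i,u)\alpha_u$. After fewer than $N$ steps only $T_o$ remains, and $E(1+T_o)^\rho\le C/(1-r\bar\kappa)$. ∎

We next show that typical draws are far from every low-dimensional subspace.

**Lemma 10.** *Let $\varepsilon\to0$ and $r=o(\varepsilon)$. Let $V=V_\varepsilon\subset L^2$ be deterministic subspaces with $\dim V=o(\varepsilon^{-\bar\kappa})$. Then $P(\operatorname{dist}(f,V)\le r)\to0$.*

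*Proof.* Let $v$ attain $\bar\kappa$. Every descendant $u$ of $v$ satisfies $\bar D_u\ge\bar D_v/\alpha_v\ge\bar\kappa$, and hence $\beta_u>1$. So $a_v$ is well defined and continuous.

Put $\mu=\varepsilon^{-1/\beta_v}$. Write $g_v=g^0+g^1$ with independent summands, where $g^1$ corresponds to the part $\mu^2\le t\le2\mu^2$ of (2). Its variance is $\varsigma^2\asymp\varepsilon^2$. Let $g^2$ be an independent copy of $g^1$, and let $f'$ be the output when $g_v$ is replaced by $g^0+g^2$. Given $g^0$ and the other units, $f$ and $f'$ are i.i.d. By Jensen's inequality,

$$P(\operatorname{dist}(f,V)\le r)^2\le P(\operatorname{dist}(f-f',V)\le2r). \tag{14}$$

The field $U=(g^1-g^2)\circ H_v/(\sqrt2\varsigma)$ has standard normal marginals, and $\varsigma\sup_x|U(x)|\to0$ in probability by Dudley's bound. The derivative of the output with respect to the value of $v$ is jointly continuous in this value and in $x$. The mean value theorem therefore gives

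$$\big\|(f-f')/(\sqrt2\varsigma)-a_vU\big\|=o_P(1).$$

Let $P_V$ be the orthogonal projection onto $V$. By (14), it suffices to show that $\|a_vU\|$ is bounded away from zero in probability and that $\|P_V(a_vU)\|=o_P(1)$.

For the first claim, note that $P(|a_v(x)U(x)|\le\eta)\to0$ as $\eta\to0$, uniformly in $x$ and $\varepsilon$. Apply Markov's inequality to the volume of $\{x:|a_v(x)U(x)|\le\eta\}$.

For the second claim, the covariance of $U$ is given by Lemma 8 with $T_v\ge\mu^2$. Apply the second bound in (12) along a path attaining $\alpha(i,v)$. It shows that $\tau_i/\mu^{2/\alpha(i,v)}$ is bounded away from zero in probability, for each input ancestor $i$ of $v$. The kernel $e^{-\sum_i\tau_i(x_i-y_i)^2}$ has trace one and operator norm at most

$$\prod_i\big(1\wedge\sqrt{\pi/\tau_i}\big)=O_P(\mu^{-\bar D_v})=O_P(\varepsilon^{\bar\kappa}).$$

By bounded convergence, $E\|P_{V'}U\|^2\to0$ for any deterministic subspaces with $\dim V'=o(\varepsilon^{-\bar\kappa})$.

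For a fixed cube $Q$, this gives $\|P_V(1_QU)\|\le\|P_{1_QV}U\|=o_P(1)$. Finally, $a_v$ is continuous, its law does not depend on $\varepsilon$, and $\|U\|=O_P(1)$. Approximating $a_v$ uniformly by functions that are constant on the cubes of a fixed fine grid proves the second claim. ∎

*Proof of Theorem 2.* We start with the upper bound. Let $\psi$ be smooth, supported in $(-\pi,\pi)^d$ and equal to one on $[0,1]^d$. By (13), the spectral measure of $f$ is $k_o(0)$ times the law of a vector $\omega$ with conditionally independent coordinates $\omega_i\sim N(0,2\tau_i)$. Thus $E|\widehat{\psi f}(k)|^2=k_o(0)E|\hat\psi(k-\omega)|^2$.

Put $\langle k\rangle=\prod_i(1+k_i^2)^{1/2}$. Since $\langle k\rangle\le C\langle k-\omega\rangle\langle\omega\rangle$, Lemma 9 gives

$$\sum_{k\in\mathbb Z^d}\langle k\rangle^{2r}E|\widehat{\psi f}(k)|^2\le CE\langle\omega\rangle^{2r}\le C(1-r\bar\kappa)^{-N}.$$

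Let $V\subset L^2$ be spanned by the trigonometric functions with $\langle k\rangle\le L$, so that $\dim V\le CL\log^{d-1}L$. The linear estimator $P_VY$ has risk at most

$$C(1-r\bar\kappa)^{-N}L^{-2r}+\dim V/n .$$

The choices $L=n^{\bar\kappa/(2+\bar\kappa)}$ and $r=1/\bar\kappa-1/\log n$ give the upper bound.

We turn to (5). Write $\varepsilon=n^{-1/(2+\bar\kappa)}$ and $r_n=\eta\varepsilon$, where we may assume $0<\eta\to0$. Let $\Pi_n=N(m_n,C_n)$ and $A=nC_n(I+nC_n)^{-1}$. By conjugacy, a posterior draw $f'$ satisfies, given $f$,

$$f'-f\sim N\big(-(I-A)(f-m_n),\ (A+A^2)/n\big).$$

Let $k$ be the number of eigenvalues of $A$ that are at least $1/2$. If $k\ge\eta n\varepsilon^2$, Anderson's inequality on the corresponding eigenspace gives

$$P(\|f'-f\|\le r_n)\le P(\chi_k^2\le2\eta k)\le(2e\eta)^{k/2}\to0 .$$

Otherwise, let $V$ be spanned by this eigenspace and $m_n$. Then $\dim V=o(\varepsilon^{-\bar\kappa})$. By Lemma 10, with probability tending to one,

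$$b:=\|(I-A)(f-m_n)\|\ge\tfrac12\operatorname{dist}(f,V)\ge\tfrac12\sqrt\eta\,\varepsilon .$$

A normal variable with mean $b\ge2r_n$ lies in $[-r_n,r_n]$ with probability at most $Cr_n/b$, whatever its variance. Projecting $f'-f$ onto the direction of its mean proves (5).

For $\Pi_n=N(0,K)$ we have $E\|f'-f\|^2=2R_n^{\rm GP}$. If $R_n^{\rm GP}=o(\varepsilon^2)$ along a subsequence, Markov's inequality would contradict (5). This proves the lower bound. ∎

### 4.4 Linearization and proof of Theorem 3

We use the following triangle inequality. It is a variant of the Wasserstein continuity of mutual information studied in [27].

**Lemma 11.** $\mathcal I_n(X+X'|\mathcal A)^{1/2}\le\mathcal I_n(X|\mathcal A)^{1/2}+\mathcal I_n(X'|\mathcal A)^{1/2}$.

*Proof.* Observe $X$ and $X'$ in independent white noises of variances $\eta/n$ and $(1-\eta)/n$. The sum of the two observations is the observation (1) of $X+X'$. Data processing, subadditivity over parallel channels and concavity in $n$ give

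$$\mathcal I_n(X+X'|\mathcal A)\le\mathcal I_{n/\eta}(X|\mathcal A)+\mathcal I_{n/(1-\eta)}(X'|\mathcal A)\le\frac{\mathcal I_n(X|\mathcal A)}\eta+\frac{\mathcal I_n(X'|\mathcal A)}{1-\eta}.$$

Minimize over $\eta\in(0,1)$. ∎

*Proof of Theorem 3.* Let $\varepsilon=n^{-1/(2+\kappa)}$, and split each $g_v$ at $\mu_v=(\varepsilon\log n)^{-1/\beta_v}$. A superscript "lo" on $f,F,H,a$ refers to the network built from $g^{\rm lo}$.

*Step 1: the low frequencies carry negligible information.* Apply Lemma 7 with $\delta=\varepsilon^{1/\beta_v}\log\log n$. Then $\delta^{-D_v}=o(n\varepsilon^2)$ and $\varrho(\delta)=o(\varepsilon)$. By (10) and Lemma 11, respectively,

$$I(g^{\rm lo};Y)\le I(g^{\rm lo};Y|g^{\rm hi})=o(n\varepsilon^2),\qquad\mathcal I_n(L_g\dot g^{\rm lo}|g)=o(n\varepsilon^2). \tag{15}$$

*Step 2: the high frequencies enter linearly.* We claim that

$$E\|f-f^{\rm lo}-L_{g^{\rm lo}}g^{\rm hi}\|^2+E\|L_g\dot g^{\rm hi}-L_{g^{\rm lo}}\dot g^{\rm hi}\|^2=o(\varepsilon^2). \tag{16}$$

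By (2), for all $z$ and $r$,

$$\|g_u^{\rm hi}(z)\|_r\le C_r\varepsilon\log n,\qquad\|\nabla g_u^{\rm hi}(z)\|_r\le C_r\mu_u^{1-\beta_u}\le C_rn^{-c}.$$

Fix $x$, and let $z_u=H_u^{\rm lo}(x)$ and $\Delta_u=F_u(x)-F_u^{\rm lo}(x)$. Then

$$\Delta_u=g_u^{\rm hi}(z_u)+\nabla g_u^{\rm lo}(z_u)\cdot\Delta_{\mathrm{pa}(u)}+e_u,$$

where

$$e_u=\big[g_u(z_u+\Delta_{\mathrm{pa}(u)})-g_u(z_u)-\nabla g_u(z_u)\cdot\Delta_{\mathrm{pa}(u)}\big]+\nabla g_u^{\rm hi}(z_u)\cdot\Delta_{\mathrm{pa}(u)}.$$

The pair $(z_u,\Delta_{\mathrm{pa}(u)})$ is independent of $(g_u^{\rm lo},g_u^{\rm hi})$. Conditioning on it, induction gives $\|\Delta_u\|_r\le C_r\varepsilon\log n$ and $\|e_u\|_r\le C_r\varepsilon n^{-c}$ for all $r$. Solving the linear recursion yields

$$\Delta_o=\sum_ua_u^{\rm lo}(x)\big(g_u^{\rm hi}(z_u)+e_u\big).$$

The $a_u^{\rm lo}(x)$ have bounded moments, so the first term in (16) is $o(\varepsilon^2)$.

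The same conditioning shows that the edge derivatives of the two networks differ by $O(n^{-c})$ in every $\|\cdot\|_r$. Hence so do $a_u(x)$ and $a_u^{\rm lo}(x)$. Also,

$$\|\dot g_u^{\rm hi}(z_u+\Delta_{\mathrm{pa}(u)})-\dot g_u^{\rm hi}(z_u)\|_r\le C_r\varepsilon n^{-c}.$$

Hölder's inequality now bounds the second term in (16). All these estimates are uniform in $x$.

*Step 3: comparison of information.* Write $A\approx B$ if $\sqrt A-\sqrt B=o(\sqrt n\,\varepsilon)$. The chain rule gives $\mathcal I_n(f)=I(g^{\rm lo};Y)+\mathcal I_n(f-f^{\rm lo}|g^{\rm lo})$. By (9), (15), (16) and Lemma 11,

$$\mathcal I_n(f)\approx\mathcal I_n(L_{g^{\rm lo}}g^{\rm hi}|g^{\rm lo})=\mathcal I_n(L_{g^{\rm lo}}\dot g^{\rm hi}|g^{\rm lo},g^{\rm hi})\approx\mathcal I_n(L_g\dot g^{\rm hi}|g)\approx\mathcal I_n(L_g\dot g|g).$$

Given $g$, the field $L_g\dot g$ is Gaussian with covariance $K_g$, so its Bayes risk is $R_n':=E\mathcal L_n(K_g)$. By (11) and the I-MMSE identity,

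$$\int_0^n(R_t-R_t')\,dt=o(n\varepsilon^2).$$

*Step 4: differentiation.* Both $R_t$ and $R_t'$ are non-increasing, and $tR_t'$ is non-decreasing. Fix $\lambda>1$. Integrating over $[n,\lambda n]$ and over $[n/\lambda,n]$ gives

$$\lambda^{-1}R_n'-o(\varepsilon^2)\le R_n\le\lambda R_n'+o(\varepsilon^2).$$

By Theorem 1, $R_n\asymp\varepsilon^2$. Letting $\lambda\downarrow1$ completes the proof. ∎

## Supplementary material

## A Remaining proofs: Theorem 4 and Corollary 5

Let $h=n^{-1/(2\beta+d)}$, and let $H_j$ be the input of layer $j$. Every unit has $D_v=d$. For fixed $x$, the Jacobians of the layers are distributed as $(M_j)$. We may therefore identify $J_j$ with the Jacobian of $H_j$ at $x$, and $a_j=a_j(x)$ with the row vector of the $a_v(x)$ in layer $j$. Almost surely, each $J_j$ has rank $d$.

The functional $\mathcal L_n$ is monotone on positive operators. It is also subadditive, because $(I+nK_1+nK_2)^{-1}\le(I+nK_i)^{-1}$. For a continuous kernel, it is the integral over $x$ of the posterior variance at $x$ in the corresponding Gaussian model.

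### A.1 The constant for the deep Gaussian process

By Theorem 3, it suffices to show that $h^{-2\beta}E\mathcal L_n(K_g)\to E\Phi(S)$.

*Upper bound.* Fix $B\ge1$. Let $K_g^B$ be the part of $K_g$ coming from the layers with $\beta_j=\beta$ and from $t>(Bh)^{-2}$ in (2). Apply (9) and the second claim of Lemma 7 with $\delta=Lh$, taking $\mu=1/(Bh)$ for these layers and $\mu=\infty$ for the others. For every $L\ge1$,

$$\limsup_n\,h^{-2\beta}E\mathcal L_n(K_g-K_g^B)\le C\big(L^{-d}+L^{2\beta}(L/B)^{2(\lfloor\beta\rfloor+1-\beta)}\big).$$

The left side therefore tends to zero as $B\to\infty$.

Fix $g$ and an interior point $x$. We have the bounded convergence

$$h^{-2\beta}K_g^B(x+hu,x+hu')\to\sum_{j:\beta_j=\beta}b_j|a_j|^2\int_{B^{-2}}^\infty e^{-t|J_j(u-u')|^2}t^{-1-\beta}dt .$$

The limit has spectral density

$$S^B(\omega)=\sum_{j:\beta_j=\beta}\frac{b_j|a_j|^2}{\sqrt{\det\Sigma_j}}\int_{B^{-2}}^\infty(\pi/t)^{d/2}e^{-\omega^\top\Sigma_j^{-1}\omega/(4t)}\,t^{-1-\beta}dt. \tag{17}$$

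This function is bounded and integrable, and it increases to $S$ as $B\to\infty$.

For continuous and compactly supported $\psi$, consider the estimator $h^{-d}\int\psi((y-x)/h)dY_y$ in the Gaussian model with covariance $K_g^B$. Its mean squared error at $x$, divided by $h^{2\beta}$, converges to

$$(2\pi)^{-d}\int\big(|1-\hat\psi|^2S^B+|\hat\psi|^2\big).$$

By density in $L^2(\mathbb R^d)$, the infimum of this expression over $\psi$ is $\Phi(S^B)\le\Phi(S)$. The posterior variance at $x$ is at most $K_g^B(x,x)\le C(Bh)^{2\beta}\sum_j|a_j(x)|^2$, so the reverse Fatou lemma applies. It gives $\limsup_nh^{-2\beta}E\mathcal L_n(K_g^B)\le E\Phi(S)$. Subadditivity and $B\to\infty$ give the upper bound.

*Lower bound.* Fix an interior point $x$. Bulinskaya's lemma [4, Proposition 6.11] states that a $C^1$ random field from an open subset of $\mathbb R^d$ to $\mathbb R^m$, $m>d$, almost surely has no zero if its marginal densities are locally uniformly bounded. Apply it successively to $H_j(\cdot)-H_j(x)$ on $\mathbb R^d\setminus\{x\}$, conditionally on $H_{j-1}$. Since $J_j$ also has rank $d$, there is almost surely a random $c>0$ with

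$$|H_j(y)-H_j(x)|\ge c|y-x|\qquad\text{for all }y\in[0,1]^d,\ j\le q. \tag{18}$$

In Cameron–Martin coordinates, the posterior covariance of the linearized model is $(I+nL_g^*L_g)^{-1}$. The posterior variance at $x$ is therefore

$$v_n(x)=\sup_\phi\Big\{2L_g\phi(x)-\sum_j\|\phi_j\|_{\mathbb H}^2-n\|L_g\phi\|^2\Big\}.$$

For layers with $\beta_j=\beta$, take $\phi_j=h^{2\beta}\varphi_j((\cdot-H_j(x))/h)$ with $\varphi_j\in C_c^\infty(\mathbb R^{d_j};\mathbb R^{d_{j+1}})$. For the other layers take $\phi_j=0$. Let

$$s_j(\omega)=b_jc_{d_j,\beta}|\omega|^{-2\beta-d_j},\qquad T\varphi(u)=\sum_ja_j\varphi_j(J_ju).$$

By (18), $L_g\phi$ is supported within distance $O(h)$ of $x$. Dominated convergence gives

$$\liminf_nh^{-2\beta}v_n(x)\ge2T\varphi(0)-\sum_j(2\pi)^{-d_j}\int\frac{|\hat\varphi_j|^2}{s_j}-\int_{\mathbb R^d}(T\varphi)^2. \tag{19}$$

By the Sobolev embedding and trace theorems, the right side is continuous in the norms of $H^{\beta+d_j/2}(\mathbb R^{d_j})$. So (19) extends to all $\varphi_j$ in these spaces.

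Let $\xi$ be real, even, continuous and compactly supported in $\mathbb R^d\setminus\{0\}$. Choose $\hat\varphi_j(\omega)=a_j^\top s_j(\omega)\xi(J_j^\top\omega)$. The map $\omega\mapsto J_j^\top\omega$ sends the measure $(2\pi)^{-d_j}|a_j|^2s_j\,d\omega$ to $(2\pi)^{-d}S_j\,d\omega$. This follows by writing both as mixtures of Gaussian measures over $t$, as in (17). Since $\hat\varphi_j$ also vanishes near the origin, $\varphi_j$ lies in the required space. The right side of (19) equals

$$(2\pi)^{-d}\int\big(2\xi S-\xi^2S-\xi^2S^2\big).$$

Letting $\xi$ increase to $1/(1+S)$ gives $\liminf_nh^{-2\beta}v_n(x)\ge\Phi(S)$. Fatou's lemma in $x$ and $g$ completes the proof of the first limit in Theorem 4.

### A.2 The constant for the best Gaussian process

The function $ES$ is isotropic and homogeneous. Substituting $\omega=\Sigma^{1/2}u/|\Sigma^{1/2}u|$ on the unit sphere gives

$$\int_{|\omega|=1}(\det\Sigma)^{-1/2}(\omega^\top\Sigma^{-1}\omega)^{-\beta-d/2}d\omega=\int_{|u|=1}(u^\top\Sigma u)^\beta du .$$

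Since $a_j$ and $J_j$ are independent, it follows that $ES(\omega)=\bar b\,c_{d,\beta}|\omega|^{-2\beta-d}$, where

$$\bar b=\sum_{j:\beta_j=\beta}b_j\prod_{l<j}\gamma_l^{2\beta}m_{d_{l+1}}(2\beta)\prod_{l>j}\gamma_l^2d_l. \tag{20}$$

We show that the spectral density of $K$ has the same tail. The case $q=0$ is clear, so let $q\ge1$. By (6), $K(x,0)=k_q(0)-\frac12E\Psi_q(Q_q)$, where $Q_0=|x|^2$ and $Q_{j+1}=\chi^2_{d_{j+1}}\Psi_j(Q_j)$ with independent chi-square variables.

Let $p=\lfloor\beta\rfloor$. Subtracting from $e^{-ty}$ its Taylor polynomial of degree $p$ gives

$$\Psi_j(y)=P_j(y)+y^\beta\eta_j(y),\qquad\eta_j(0+)=-2\Gamma(-\beta)\,b_j\,1\{\beta_j=\beta\}.$$

Here $\eta_j$ is bounded and $P_j(y)=\gamma_j^2y+\dots$ has degree $p$. Such expansions are stable under composition. If $Q(y)$ has linear coefficient $A$ and $y^\beta$-coefficient $A'$, then $\Psi_j(Q(y))$ has coefficients $\gamma_j^2A$ and $\gamma_j^2A'+A^\beta\eta_j(0+)$. For $y\le1$, the remainders are bounded by $y^\beta$ times a polynomial in the chi-square variables. By dominated convergence, for a polynomial $P$ of degree at most $p$,

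$$K(x,0)=P(|x|^2)+\big(\Gamma(-\beta)\bar b+o(1)\big)|x|^{2\beta},\qquad x\to0. \tag{21}$$

In a fully connected network, all $\tau_i$ in (13) coincide. Thus $K(x,0)=\int e^{-t|x|^2}\bar\nu(dt)$ for a finite measure $\bar\nu$, which has $p$ moments by Lemma 9. The Bingham–Doney theorem [5, Theorem 8.1.6] states that, for non-integer $\beta$, the expansion (21) of such a Laplace transform is equivalent to $\bar\nu(t,\infty)\sim\bar b\,t^{-\beta}/\beta$.

The atom of $\bar\nu$ at zero gives an operator of rank one, which changes $\mathcal L_n$ by at most $1/n$. The rest has spectral density

$$s(\omega)=\int_{(0,\infty)}(\pi/t)^{d/2}e^{-|\omega|^2/(4t)}\bar\nu(dt).$$

This is bounded, because a positive $\tau_i$ is at least the first jump of one of the $\sigma_u$, and the jumps have all negative moments. Integration by parts and dominated convergence give $s(\omega)\sim\bar b\,c_{d,\beta}|\omega|^{-2\beta-d}$ as $|\omega|\to\infty$.

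Let $k'$ and $k''$ be the Matérn kernels on $\mathbb R^d$ with parameters $(\beta,\bar b,1)$ and $(\beta+1,1,1)$. For each $\eta>0$ we then have $|s-\hat k'|\le\eta\hat k'+C_\eta\hat k''$. Section A.1 with $q=0$ gives the classical asymptotics $\mathcal L_n(k')\sim h^{2\beta}\Phi(ES)$ and $\mathcal L_n(k'')=o(h^{2\beta})$. Use monotonicity, subadditivity and the bound $\mathcal L_n(\lambda k)\le\lambda\mathcal L_n(k)$ for $\lambda\ge1$, and let $\eta\to0$. This yields $\mathcal L_n(K)\sim h^{2\beta}\Phi(ES)$, which by (3) completes the proof of Theorem 4. ∎

### A.3 Proof of Corollary 5

A linear change of variables gives

$$\Phi(S_j)=\Phi_0\,(b_j|a_j|^2)^\theta(\det\Sigma_j)^{(1-\theta)/2},\qquad\Phi_0=\Phi\big(c_{d,\beta}|\cdot|^{-2\beta-d}\big).$$

By rotation invariance and Bartlett's decomposition, with all chi variables independent,

$$|a_j|\overset d=\prod_{l>j}\gamma_l\chi_w,\qquad\sqrt{\det\Sigma_j}\overset d=\prod_{l<j}\Big(\gamma_l^d\prod_{i=0}^{d-1}\chi_{w-i}\Big).$$

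Also, $\Phi(ES_j)$ equals $\Phi_0$ times the $\theta$-th power of the $j$-th summand in (20). Since $d(1-\theta)=2\beta\theta$, the $\gamma_l$ cancel in the ratio, and

$$\frac{\Phi(ES_j)}{E\Phi(S_j)}=\Lambda_w^{\,j}\,(\Lambda_w')^{q-j}.$$

If the last layer is strictly the roughest, then $S=S_q$, which proves the final claim.

Next, $G(s)=\theta\log m_w(2s)-\log m_w(2s\theta)$ is strictly increasing on $[0,\infty)$, because $\log m_w$ is strictly convex and $\theta<1$. Moreover, $\prod_im_{w-i}(1-\theta)\le m_w(1-\theta)^d\le m_w(2\beta\theta)$. Hence

$$\log\Lambda_w\ge G(\beta)\ge G(1)=\log\Lambda_w'>G(0)=0 .$$

The two-sided bound follows from $\max_j\Phi(S_j)\le\Phi(S)\le\sum_j\Phi(S_j)$, where $j$ runs over the layers with $\beta_j=\beta$, and the same inequalities for $ES$. ∎
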